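# Removing the Scale and Shift Ambiguity in Matrix Completion with Informative Missingness

Claude

*Autonomous unpublished manuscript*

## Abstract

Under separable informative missingness, the pairwise pseudo-likelihood recovers a low-rank matrix of natural parameters only up to scale and shift. We show that for bounded measurements both ambiguities disappear when the low-rank matrix is the matrix of means. The base measure of the exponential family, the selection function and the entry-specific propensities may all be unknown, and no covariates, replicates or unbiased entries are used. For ratings on a finite scale and matrices of fixed rank with well-spread factors, we recover the mean matrix at the minimax rate of the non-informative setting, even if some ratings are never reported. For continuous measurements, the scale is still recovered at nearly that rate, because it is a ratio of the numbers of complex zeros of two Laplace transforms. The shift is then much harder, with minimax error of order $(\log\log n/\log n)^2$ from $n$ observations.

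## 1 Introduction

In many applications of matrix completion, the value of an entry affects whether it is recorded. Users who mostly rate what they like are the standard example. A method that ignores this estimates the mean of a reported rating, which can be far from the mean rating.

Li, Wang, Wong and Chan [13] treat this problem under a separable mechanism, in which the observation probability is an arbitrary entry-specific factor times an unknown function of the value. For exponential family measurements, their pairwise pseudo-likelihood eliminates both unknowns. It recovers a low-rank natural parameter matrix up to scale and shift. To predict actual values, their experiments fit these two numbers on validation entries outside the observed sample. They also note that it is unclear whether the dispersion, which is responsible for the scale, can be identified without replicates.

We ask whether this calibration is still needed if low rank is imposed on the means, as it is in least squares matrix completion. For Gaussian measurements the two formulations coincide and nothing is gained. For bounded measurements, which are those covered by the theory in [13], no calibration is needed.

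The reason is as follows. The observed entries determine the natural parameters up to a constant, so any competing mean matrix is an entrywise function of the true one. Low rank forces this function to be affine. An affine change of the mean function turns the base measure into a translated convolution power of itself, which moves the endpoints of a bounded support.

Let $M$ be the larger dimension of the matrix and $n$ the order of the number of observed entries. Our contributions are the following.

1. We characterize the identified set through convolution powers of the base measure. It is the scale-shift class for Gaussian measurements, and a single point for measurements with a known bounded range.
2. For ratings, we estimate the mean matrix and the laws of the missing entries with mean squared error $O_P(M/n)$. This rate is minimax optimal for the mean matrix and is attained by solving polynomially many convex programs.
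3. For general bounded measurements, we obtain the rate $(M/n)^{1-\kappa}$ up to a shift, for every $\kappa>0$. For bounded densities, we prove matching logarithmic upper and lower bounds for the shift.

**Related Work:** The closest works are [13] and [1], which use the pairwise loss of [14]. The latter also leaves the base measure unspecified. Both impose low rank on the natural parameters, and neither identifies the means. Our model and theirs are not nested. Other guarantees under value-dependent missingness use covariates [10], variables that do not drive the missingness [17], or an observation probability that is one common function of the matrix entry [3]. The joint model of [5] takes the noise to be independent of the missingness. Completion under an unknown monotone link [7] targets the mean of the observed values, which is the biased quantity here.

Our measurement model is the semiparametric generalized linear model of [16] with the identity link. In regression, it is known that a non-canonical link can identify parameters that outcome-dependent sampling hides under the canonical link [8, 19]. Those results have observed covariates and a specified family, and we have neither. The relation between dispersion and convolution powers is classical [11].

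## 2 Models

For a non-degenerate probability measure $h$ on $\mathbb R$, define
$$L_h(\theta)=\int e^{\theta y}h(dy),\qquad \mu_h=L_h'/L_h,\qquad \eta_h=\mu_h^{-1}.$$
The *tilt* of $h$ by $\theta$ is $e^{\theta y}h(dy)/L_h(\theta)$, and its mean is $\mu_h(\theta)$. Functions are applied to matrices entrywise.

We write $e=(i,j)$ for an entry of an $m_1\times m_2$ matrix. The law of the measurement $Y_e$ is the tilt of an unknown measure $h_\star$ by $A_{\star,e}$. Thus $\mathbf A_\star$ plays the role of the dispersion-scaled matrix in [13]. Our target is the mean matrix
$$\mathbf X_\star=\mathbb E\mathbf Y=\mu_{h_\star}(\mathbf A_\star).$$
Let $T_e$ indicate that $Y_e$ is observed. The pairs $(Y_e,T_e)$ are independent, and the mechanism is that of [13].

**Assumption 2.1.** There are unknown $t_e\in(0,1]$ and an unknown function $s\ge0$ such that $\Pr(T_e=1\mid Y_e)=t_es(Y_e)$.

The law of $Y_e$ given $T_e=1$, which we call the *observed law*, is therefore the tilt by $A_{\star,e}$ of $\nu_\star(dy)\propto s(y)h_\star(dy)$.

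Let $m=\min\{m_1,m_2\}$, $M=\max\{m_1,m_2\}$, $\Omega=\{e:T_e=1\}$ and $N=|\Omega|$. The all-ones matrix is $\mathbf J$. We use the normalized norm $\|\mathbf X\|=\|\mathbf X\|_F/\sqrt{m_1m_2}$, while $\|\cdot\|_*$ and $\|\cdot\|_{\rm op}$ are the usual nuclear and operator norms.

## 3 Pseudo-likelihood approach

Rescale the range of the measurements to $[0,1]$. We call a class $\mathcal H$ of probability measures on $[0,1]$ *admissible* if it is weakly compact and the support of each member contains both $0$ and $1$. Fix a small $\gamma>0$. The two main examples are:

- **Ratings.** $\mathcal H_{\rm rat}$ consists of the measures on a fixed finite set $\mathcal Y\subset[0,1]$ with mass at least $\gamma$ at each of $0$ and $1$.
- **Densities.** $\mathcal H_{\rm den}$ consists of the measures with a density between $\gamma$ and $1/\gamma$.

The pairwise loss of [13, 14] is
$$\ell(\mathbf A)=\sum_{\{e,e'\}\subset\Omega}\log\left[1+\exp\{-(Y_e-Y_{e'})(A_e-A_{e'})\}\right].$$
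We evaluate it at the natural parameters implied by a candidate mean matrix and a candidate base measure. Departure from rank $k$ is measured by the truncated nuclear norm [9],
$$R_k(\mathbf X)=(m_1m_2)^{-1/2}\sum_{l>k}\sigma_l(\mathbf X).$$
With $\mathcal X=[\gamma,1-\gamma]^{m_1\times m_2}$, the estimator is
$$(\widehat{\mathbf X},\hat h)\in\underset{\mathbf X\in\mathcal X,\ h\in\mathcal H}{\operatorname{argmin}}\ F(\mathbf X,h),\qquad F(\mathbf X,h)=\frac{\ell(\eta_h(\mathbf X))}{N^2}+R_k(\mathbf X)^2. \tag{1}$$
The criterion does not match $h$ to the frequencies of the observed values, which are distorted by $s$. It learns $h$ from the shape of the link that makes the matrix low rank.

## 4 Identifiability based on low-rank means

We first work at the population level and allow unbounded measurements. Index the entries by $(u,v)$ in two open balls of $\mathbb R^r$, where $r\ge2$. Natural parameters are taken in the interior of the domain of the Laplace transform.

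**Proposition 4.1.** *Consider a model with base measure $h$ and means $X(u,v)=x_0+\langle u,v\rangle$. Consider a second model with base measure $h_1$ whose means $X_1$ are a constant plus a kernel of rank at most $r$. If their observed laws agree and are non-degenerate, then, after tilting $h_1$,*
$$X_1=\alpha X+\beta,\qquad L_{h_1}(\theta)\propto e^{\beta\theta}L_h(\theta)^\alpha \tag{2}$$
*on the range of $\eta_h(X)$, for some $\alpha>0$ and $\beta\in\mathbb R$. Conversely, if (2) holds and $h,h_1$ are not mutually singular, then there are separable mechanisms under which the two models generate the same data.*

*Proof.* Comparing the observed laws of two entries shows that the natural parameters of the two models differ by a constant. Absorb this constant by tilting $h_1$. Then $X_1=\psi(X)$ for the analytic increasing function $\psi=\mu_{h_1}\circ\eta_h$.

The derivatives of $X_1$ in $u$, as functions of $v$, span a space of dimension at most $r$. They include $v^d\psi^{(r)}(x_0+\langle u,v\rangle)$ for all multi-indices with $|d|=r$. There are at least $r+1$ of these, and they are linearly independent unless the common factor vanishes. So $\psi$ is a polynomial. A nonzero term $\langle u,v\rangle^l$ with $l\ge2$ would contribute rank $\binom{r+l-1}{l}>r$. Hence $\psi$ is affine, and integrating $\mu_{h_1}=\alpha\mu_h+\beta$ gives (2).

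For the converse, let $\nu=h\wedge h_1$, $s=d\nu/dh$ and $s_1=d\nu/dh_1$. Both models have the same tilts of $\nu$ as observed laws. The factors $t_e$ can then equalize the observation probabilities. ∎

Equation (2) says that $h_1$ is a translate of the $\alpha$-th convolution power of $h$. For Gaussian measurements it confounds $\mathcal N(X,\phi)$ with $\mathcal N(\alpha X+\beta,\alpha\phi)$, which is the scale-shift class of [13]. It also confounds Poisson means $X$ and $\alpha X$.

If both supports have endpoints $0$ and $1$, the identity $\mu_{h_1}=\alpha\mu_h+\beta$ extends to all real $\theta$. Letting $\theta\to\pm\infty$ gives $\alpha=1$ and $\beta=0$.

Some richness of the matrix is necessary. For binary measurements, doubling the odds replaces $X$ by $2-2/(1+X)$, and a change of $s$ hides this. The map preserves block-constant matrices. It also sends $-1+uv$ to $2-2u^{-1}v^{-1}$, so the condition $r\ge2$ cannot be dropped.

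## 5 Theoretical guarantee

Fix $r\ge2$, two balls $\mathcal B_1,\mathcal B_2\subset\mathbb R^r$, and an admissible class $\mathcal H$ containing $h_\star$.

**Assumption 5.1.** The model satisfies the three conditions below.

(C1) We have $\mathbf X_\star\in\mathcal X$ and $X_{\star,ij}=x_0+\langle u_i,v_j\rangle$ with $u_i,v_j\in\mathbb R^r$. Moreover, $x_0+\langle u,v\rangle\in[\gamma,1-\gamma]$ on $\mathcal B_1\times\mathcal B_2$.

(C2) Every ball of radius $\tau\ge m^{-1/(2r)}$ inside $\mathcal B_1$ contains at least $\gamma\tau^rm_1$ of the $u_i$. Every such ball inside $\mathcal B_2$ contains at least $\gamma\tau^rm_2$ of the $v_j$.

(C3) For every entry, $p\le\Pr(T_e=1)\le p/\gamma$ and $\operatorname{Var}(Y_e\mid T_e=1)\ge\gamma$.

Condition (C2) is a finite-sample form of the richness used in Section 4. For small $\gamma$, a Chernoff bound shows that it holds with probability tending to one for independent factors with densities bounded below on the two balls. Condition (C3) allows $s$ to vanish. For example, users may report only four-star and five-star ratings.

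Set $n=pm_1m_2$. All limits are taken with $n/M\to\infty$ and $pM\ge\log M$.

**Theorem 5.2.** *Under Assumptions 2.1 and 5.1, let $r+1\le k<r(r+3)/2$. The estimator (1) satisfies the following bounds, uniformly over the model.*

*(a) If $\mathcal H=\mathcal H_{\rm rat}$, then*
$$\|\widehat{\mathbf X}-\mathbf X_\star\|^2=O_P(M/n).$$
*The same bound holds for the average over entries of the squared total variation distance between the fitted and true laws of $Y_e$.*

*(b) For every admissible $\mathcal H$ and every $\kappa>0$,*
$$\min_\beta\|\widehat{\mathbf X}-\mathbf X_\star-\beta\mathbf J\|^2=O_P\big((M/n)^{1-\kappa}\big).$$

*(c) If $\mathcal H=\mathcal H_{\rm den}$, then*
$$\|\widehat{\mathbf X}-\mathbf X_\star\|^2=O_P\left(\left[\frac{\log\log(n/M)}{\log(n/M)}\right]^4\right).$$

Part (a) involves no alignment and no logarithmic factor. It recovers the probabilities of all ratings, including those with $s(y)=0$. Appendix C shows that it remains true when (1) is minimized over the solutions of polynomially many convex programs. Part (b) involves no rescaling, so the scale is learned without replicates.

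**Theorem 5.3.** *Let $\mathcal B_1=\mathcal B_2$ be the ball of radius $1/2$ about the origin, and let $\gamma$ be small enough. There is $c>0$ such that the following hold for large $n$. The infimum is over all estimators, and the supremum is over the models above.*

*(a) For each of $\mathcal H_{\rm rat}$ and $\mathcal H_{\rm den}$,*
$$\inf\sup\Pr\Big(\min_\beta\|\widehat{\mathbf X}-\mathbf X_\star-\beta\mathbf J\|^2\ge cM/n\Big)\ge c.$$

*(b) For $\mathcal H_{\rm den}$ and $p\le1/2$,*
$$\inf\sup\Pr\left(\|\widehat{\mathbf X}-\mathbf X_\star\|^2\ge c\left[\frac{\log\log n}{\log n}\right]^4\right)\ge c.$$
*This holds even if $\mathbf X_\star$ is known up to a shift and $3/5\le s\le1$.*

Thus Theorem 5.2(a) is optimal, and (c) is optimal when $p\le1/2$ and $n\ge M^{1+c'}$ for a fixed $c'>0$. Part (b) has the optimal exponent, but we do not know whether $\kappa=0$ is attainable.

## 6 Conclusion

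Low rank of the mean matrix and a known bounded range are enough to undo separable informative missingness. For ratings this costs nothing in the rate. For continuous measurements, nearly all of the cost falls on one number, the overall level.

The rank is fixed throughout, and our constants come partly from compactness. We have not tracked their dependence on the rank or on the number of rating levels, and we report no numerical experiments. Identification relies on the exact form of the model, so its sensitivity to misspecification deserves study.

## A Proof of Theorem 5.2

We first show deterministically that a good fit of the natural parameters implies a good fit of the means. We then use this to localize the pairwise loss.

Constants may depend on $r,k,\gamma,\mathcal H$, the two balls, and the auxiliary parameters $D,\kappa,\varrho$. By passing to smaller balls, we may assume that their centers satisfy $\langle u_0,v_0\rangle\ne0$.

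Weak convergence on $[0,1]$ implies locally uniform convergence of Laplace transforms on $\mathbb C$. Compactness therefore gives $a\ge1$ such that $|\eta_h|\le a$ on $[\gamma,1-\gamma]$ for all $h\in\mathcal H$. The tilts of members of $\mathcal H$ by numbers in $[-2a,2a]$ form another admissible class. On an admissible class, $\mu_h'$ is uniformly bounded below on bounded intervals, and each derivative of $\eta_h$ is uniformly bounded on $[\gamma,1-\gamma]$. Also $\mu_h'\le1/4$ everywhere.

### A.1 Lemmas about entrywise transformations

**Lemma A.1.** *Fix $D$. Let $B(u,\tau)\subset\mathcal B_1$ with $Cm^{-1/(2r)}\le\tau\le1$. Let $\Phi$ have entries $((u_i-u)/\tau)^d$, indexed by $u_i\in B(u,\tau)$ and $|d|\le D$. Then $\sigma_{\min}(\Phi)\gtrsim\sqrt{\tau^rm_1}$.*

*Moreover, for each $|d|\le D$ there are weights $w^d$ on these rows such that, for smooth $f$,*
$$\|w^d\|_1\le\sqrt{m_1}\,\|w^d\|_2\lesssim\tau^{-|d|-r/2},$$
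$$\Big|\sum_iw^d_if(u_i)-\partial^df(u)\Big|\lesssim\tau^{D+1-|d|-r/2}\max_{|d'|=D+1}\sup_{B(u,\tau)}|\partial^{d'}f|.$$
*The same holds for the columns.*

*Proof.* A polynomial of degree at most $D$ with unit coefficient vector has supremum bounded below and gradient bounded above on the unit ball. Its absolute value is thus bounded below on a sub-ball of fixed radius. Condition (C2) gives the first claim.

Let $w^d$ be $d!\,\tau^{-|d|}$ times column $d$ of $\Phi(\Phi^\top\Phi)^{-1}$. It has the stated norm and reproduces $\partial^df(u)$ for polynomials of degree at most $D$. Taylor's theorem gives the error bound. ∎

**Lemma A.2.** *There are $\tau_0>0$ and an interval $\mathcal I$ of fixed length, centered at $x_0+\langle u_0,v_0\rangle$, with the following property. Let $\psi$ be smooth, $\operatorname{rank}(\mathbf Z)\le k$, $D\ge k+r$ and $Cm^{-1/(2r)}\le\tau\le\tau_0$. Then*
$$\sup_{\mathcal I}|\psi^{(k)}|\lesssim\tau^{-k-r}\left(\|\psi(\mathbf X_\star)-\mathbf Z\|+\tau^{D+1}S\right),\qquad S=\max_{k\le l\le k+D+1}\sup_{[\gamma,1-\gamma]}|\psi^{(l)}|.$$

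*Proof.* Take the row weights $w^d$ at $u_0$ with $|d|=k$. Since $r\ge2$, there are at least $k+1$ of them. So some combination $w=\sum c_dw^d$ with $\sum c_d^2=1$ satisfies $w^\top\mathbf Z=0$. Put $P(v)=\sum c_dv^d$. For $v_j\in\mathcal B_2$, Lemma A.1 gives
$$\sum_iw_i\psi(X_{\star,ij})=P(v_j)\psi^{(k)}(x_0+\langle u_0,v_j\rangle)+O(\tau^{D+1-k-r/2}S). \tag{3}$$

The hyperplane $\{v:\langle u_0,v\rangle=\langle u_0,v_0\rangle\}$ misses the origin, so a nonzero homogeneous polynomial cannot vanish on an open piece of it. By compactness of the coefficient sphere, $|P|\gtrsim1$ at some point of a fixed small piece around $v_0$. Now rescale that point. If $\mathcal I$ and $\tau_0$ are small, we obtain for every $x\in\mathcal I$ a point $v$ with
$$x_0+\langle u_0,v\rangle=x,\qquad |P(v)|\gtrsim1,\qquad B(v,\tau_0)\subset\mathcal B_2.$$

Let $w'$ be the column weights at $v$ for $d=0$. Applying them to (3) yields
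$$w^\top(\psi(\mathbf X_\star)-\mathbf Z)w'=P(v)\psi^{(k)}(x)+O(\tau^{D+1-k-r}S).$$
By Cauchy–Schwarz, the left side is $O(\tau^{-k-r}\|\psi(\mathbf X_\star)-\mathbf Z\|)$. ∎

### A.2 Lemmas about stability

The next lemma is a standard extrapolation argument; see [6] for related results.

**Lemma A.3.** *Let $W$ be entire with $|W(z)|\lesssim e^{2|z|}$. Suppose $|W|\lesssim\zeta\le1$ on a subinterval of $[-a,a]$ whose length is bounded below. Then $\sup_{|z|\le\varrho}|W(z)|\lesssim\zeta^{1-\kappa}$ for all fixed $\varrho,\kappa>0$.*

*Proof.* We may take $\varrho\ge a$. By Cauchy's estimates, the Taylor polynomial of degree $j$ approximates $W$ within $C^j/j!$ on the disc. The supremum of a polynomial of degree $j$ on the disc is at most $C^j$ times its supremum on the interval. Hence $|W|\le C^j(\zeta+1/j!)$ on the disc. The least $j$ with $j!\ge1/\zeta$ is $o(\log(1/\zeta))$ as $\zeta\to0$, which proves the claim. ∎

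A *candidate* is a triple $(\mathbf X,h,c)\in\mathcal X\times\mathcal H\times[-2a,2a]$. Its *error* is $\Delta=\eta_h(\mathbf X)-c\mathbf J-\mathbf A_\star$, and its *size* is $\|\Delta\|+R_k(\mathbf X)$.

**Lemma A.4.** *Fix $\kappa\in(0,1)$. Consider a candidate of size at most $\epsilon$, where $m^{-1/2}\le\epsilon\le\epsilon_0$ and $\epsilon_0$ is a small constant. Let $h_1$ be the tilt of $h$ by $c$.*

*(a) For $\mathcal H_{\rm rat}$, we have $\|\mathbf X-\mathbf X_\star\|+\|h_1-h_\star\|_{\rm TV}\lesssim\epsilon$.*

*(b) For any admissible class, $\|\mathbf X-\mathbf X_\star-\beta\mathbf J\|\lesssim\epsilon^{1-\kappa}$ for some $|\beta|\le1$.*

*(c) For $\mathcal H_{\rm den}$, this $\beta$ satisfies $|\beta|\lesssim[\log\log(1/\epsilon)/\log(1/\epsilon)]^2$.*

*Proof.* We may assume $\kappa\le1/2$. Write $L=L_{h_\star}$, $L_1=L_{h_1}$ and $\psi=\mu_{h_1}\circ\eta_{h_\star}$. Since $\mathbf X=\mu_{h_1}(\mathbf A_\star+\Delta)$,
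$$\|\mathbf X-\psi(\mathbf X_\star)\|\le\epsilon/4. \tag{4}$$
So $\psi(\mathbf X_\star)$ is within $2\epsilon$ of a matrix of rank at most $k$.

Let $\xi=\sup_{\mathcal I}|\psi^{(k)}|$ and $\zeta=\epsilon+\xi$. Apply Lemma A.2 with large $D$ and $\tau=\epsilon^{1/(D+1)}$, which is allowed because $m^{-1/2}\le\epsilon\le\epsilon_0$. This gives
$$\zeta\lesssim\epsilon^{1-\kappa/2}. \tag{5}$$
Let $q$ be the Taylor polynomial of $\psi$ of degree $k-1$ at the center of $\mathcal I$. Then $\psi=q+O(\xi)$ on $\mathcal I$.

*Step 1: $q$ is close to the identity.* We claim that, uniformly as $\epsilon\to0$, $q$ tends to the identity and $L_1-L\to0$ on every disc. By compactness it suffices to consider a sequence along which $h_\star$, $h_1$ and $x_0$ converge. In the limit, (5) gives $\mu_{h_1}=q(\mu_{h_\star})$ on an interval, and hence as meromorphic functions on $\mathbb C$.

The function $L$ has a zero. Otherwise Hadamard's factorization theorem would give $L(z)=e^{bz}$, the transform of a point mass. At that zero, $q(L'/L)$ has a pole of order $\deg q$. The logarithmic derivative $L_1'/L_1$ has only simple poles, so $\deg q\le1$. Letting $\theta\to\pm\infty$ gives $q(0)=0$ and $q(1)=1$. Thus $q$ is the identity and $L_1=L$ in the limit.

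*Step 2: $q$ is affine up to $O(\zeta)$.* Write $q(x_0+x)=\sum_lq_lx^l$. Keep only the rows and columns in fixed balls around $u_0$ and $v_0$, small enough that the entries lie in $\mathcal I$. This submatrix of $q(\mathbf X_\star)$ equals $\Phi_1\Lambda\Phi_2^\top$, where
$$\Phi_1=(u_i^d),\qquad \Phi_2=(v_j^d),\qquad \Lambda=\operatorname{diag}\big(q_{|d|}\,|d|!/d!\big)_{|d|<k}.$$
Lemma A.1, after a fixed change of basis, gives $\sigma_{\min}(\Phi_1)\gtrsim\sqrt{m_1}$ and $\sigma_{\min}(\Phi_2)\gtrsim\sqrt{m_2}$. Hence $\sigma_{k+1}(\Lambda)\lesssim\zeta$.

For $2\le l<k$, at least $r+r(r+1)/2\ge k+1$ diagonal entries have absolute value at least $\min\{|q_1|,|q_l|\}$. Since $q_1\to1$, we get $|q_l|\lesssim\zeta$. Therefore $\psi(x)=\alpha x+\beta+O(\zeta)$ on $\mathcal I$, with $\alpha\to1$ and $\beta\to0$. Consequently,
$$W:=L_1'L-\alpha L'L_1-\beta LL_1=O(\zeta) \tag{6}$$
on $\eta_{h_\star}(\mathcal I)$. This is a subinterval of $[-a,a]$ whose length is bounded below.

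*Step 3: ratings.* Here $W$ is a linear combination of the finitely many functions $e^{(y+y')\theta}$ with $y,y'\in\mathcal Y$. By equivalence of norms, all its coefficients are $O(\zeta)$. The coefficients of $1$ and $e^{2\theta}$ are
$$-\beta h_1(\{0\})h_\star(\{0\})\qquad\text{and}\qquad(1-\alpha-\beta)h_1(\{1\})h_\star(\{1\}).$$
Hence $|\beta|+|\alpha-1|\lesssim\zeta$, and so $(L_1/L)'=O(\zeta)$ on $[-a,a]$. As $L_1(0)=L(0)=1$, we have $L_1-L=O(\zeta)$ there. Equivalence of norms now gives $\|h_1-h_\star\|_{\rm TV}\lesssim\zeta$.

The function $\psi$ depends smoothly on $h_1$ and is the identity at $h_1=h_\star$. So $\psi-\mathrm{id}$ and each of its derivatives are $O(\zeta)$ on $[\gamma,1-\gamma]$. Lemma A.2 with $D=k+r$ then gives
$$\xi\le C\tau^{-k-r}\epsilon+C\tau(\epsilon+\xi).$$
Taking $\tau$ to be a small constant yields $\xi\lesssim\epsilon$. With (4), this proves (a).

*Step 4: the scale.* For each $h_\star$ there is a circle about the origin that encloses a zero of $L$ and passes through none. The same circle works in a neighborhood of $h_\star$. By compactness we can choose it with bounded radius and with $|L|\gtrsim1$ on it.

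By Step 1 and Rouché's theorem, $|L_1|\gtrsim1$ on the circle, and $L_1$ and $L$ have the same number $n_0\ge1$ of zeros inside it. The argument principle gives
$$\frac1{2\pi\mathrm i}\oint\frac{W}{LL_1}\,dz=(1-\alpha)n_0.$$
By (5), (6) and Lemma A.3, $|W|\lesssim\epsilon^{1-\kappa}$ on any fixed disc. Hence $|1-\alpha|\lesssim\epsilon^{1-\kappa}$, and on $[-a,a]$,
$$\mu_{h_1}-\mu_{h_\star}-\beta=\frac{W}{LL_1}+(\alpha-1)\mu_{h_\star}=O(\epsilon^{1-\kappa}). \tag{7}$$
With (4), this proves (b).

*Step 5: the shift.* Integrating (7) gives $L_1-e^{\beta\theta}L=O(\epsilon^{1/2})$ on $[-a,a]$. By Lemma A.3 this difference is $O(\epsilon^{1/3})$ on the unit disc. Cauchy's estimates give, for every $l$,
$$\Big|\int y^l\,dh_1-\int(y+\beta)^l\,dh_\star\Big|\lesssim l!\,\epsilon^{1/3}.$$

Let $p_l$ be the orthonormal Legendre polynomials on $[0,1]$, so that $p_l(y)\ge p_l(1)=\sqrt{2l+1}$ for $y\ge1$. The polynomial $K=j^{-2}\sum_{l<j}p_l(1)p_l$ satisfies $K\ge1$ on $[1,\infty)$ and $\int_0^1K^2=j^{-2}$. The absolute coefficients of $K^2$ sum to at most $C^j$. If $\beta>0$, the density bounds give
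$$\gamma\beta\le\int K(y+\beta)^2\,dh_\star\le\int K^2\,dh_1+C^j(2j)!\,\epsilon^{1/3}\lesssim j^{-2}+C^j(2j)!\,\epsilon^{1/3}.$$
Take $j=\lfloor\log(1/\epsilon)/(10\log\log(1/\epsilon))\rfloor$, for which the first term dominates. If $\beta<0$, use $K(1-y)$ instead. ∎

### A.3 Lemmas about the loss

Let $\omega=1$ for ratings and $\omega=1-\kappa$ otherwise. Set
$$\delta_n=(M/n)^{1/(4-2\omega)}\ge\sqrt{M/n}\ge m^{-1/2}.$$
Let $\mathcal D(\delta)$ be the set of errors of candidates of size at most $\delta$. It contains $0$. Let $\mathbf G$ have independent standard normal entries.

We use symmetrization, contraction and the Sudakov–Fernique comparison [12]. We also use the bound of [2]: given $\mathbf T$, the expectation of $\|\mathbf G\circ\mathbf T\|_{\rm op}$ is at most a constant times $\sqrt{d_{\max}}+\sqrt{\log M}$, where $d_{\max}$ is the largest row or column sum of $\mathbf T$. Since $pM\ge\log M$, a Chernoff bound gives
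$$\mathbb E\|\mathbf G\circ\mathbf T\|_{\rm op}\lesssim\sqrt{pM}. \tag{8}$$

**Lemma A.5.** *For $\delta\ge\delta_n$, we have $\mathbb E\sup_{\Delta\in\mathcal D(\delta)}|\langle\mathbf G\circ\mathbf T,\Delta\rangle|\lesssim n\delta\delta_n$.*

*Proof.* For a candidate of size at most $\delta$, Lemma A.4 gives $|\beta|\le1$ with $\|\mathbf X-\mathbf X_\star-\beta\mathbf J\|\lesssim\delta^\omega$. This is trivial when $\delta>\epsilon_0$. The matrix $\mathbf X_\star+\beta\mathbf J$ has rank at most $k$. Splitting off the best rank-$k$ approximation of $\mathbf X$ therefore gives
$$\|\mathbf X-\mathbf X_\star-\beta\mathbf J\|_*\lesssim(\delta^\omega+\delta)\sqrt{m_1m_2}.$$

For $f=\eta_h-c$, let $b(f)=(b_l(f))_{l\ge1}$ list $f(\gamma)$ and the cosine coefficients of $f'$ on $[\gamma,1-\gamma]$. Two integrations by parts give $|b_l(f)|\lesssim l^{-2}$. For two such functions,
$$|f(x)-\tilde f(\tilde x)|\lesssim|x-\tilde x|+\|b(f)-b(\tilde f)\|_2.$$
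Given $\mathbf T$, the increments of $\langle\mathbf G\circ\mathbf T,\Delta\rangle$ are thus dominated by those of a constant multiple of
$$\langle\mathbf G\circ\mathbf T,\mathbf X-\mathbf X_\star\rangle+\sqrt N\sum_lg_lb_l(f),$$
where the $g_l$ are further independent standard normals.

Gaussian comparison and (8) bound the expected supremum by a constant times $(\delta^\omega+\delta)\sqrt{nM}+\sqrt n$. The last term accounts for both $\beta$ and $f$. Absolute values cost a factor of two, since $0\in\mathcal D(\delta)$. Finally, $\sqrt{nM}=n\delta_n^{2-\omega}$ and $\sqrt n\le M\le n\delta_n^2$. ∎

Write $Q(\Delta)=\ell(\mathbf A_\star+\Delta)-\ell(\mathbf A_\star)$ and, for fixed $\Delta$, $\bar Q(\Delta)=\mathbb E[Q(\Delta)\mid\mathbf T]$. Define
$$V(\delta)=\sup_{\Delta\in\mathcal D(\delta)}\left\{\frac{|Q(\Delta)-\bar Q(\Delta)|}{N\vee1}+\Big|\sum_e(T_e-\mathbb ET_e)\Delta_e^2\Big|\right\}.$$

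**Lemma A.6.** *The error of any candidate satisfies $\bar Q(\Delta)\asymp N\min_b\sum_{e\in\Omega}(\Delta_e-b)^2$. Moreover, for any fixed $c_0>0$ and all $x\ge1$, with probability at least $1-C/x$,*
$$V(\delta)\le c_0n\delta^2\quad\text{for all }\delta\ge x\delta_n. \tag{9}$$

*Proof.* Each term of $\ell$ is the negative conditional log-likelihood of the order of two observed values, given the unordered pair. Its expectation therefore has zero derivative at the true difference $A_{\star,e}-A_{\star,e'}$. On a bounded range of differences, the second derivative is comparable to $\mathbb E[(Y_e-Y_{e'})^2\mid T_e=T_{e'}=1]$, which lies in $[2\gamma,1]$. Hence $\bar Q(\Delta)\asymp\sum_{\{e,e'\}\subset\Omega}(\Delta_e-\Delta_{e'})^2$, which is the first claim.

As in [13, Lemma A.5], partition the pairs in $\Omega$ into at most $N$ matchings. Given $\mathbf T$, the terms of $Q$ within a matching are independent. Each is a 1-Lipschitz function of $\Delta_e-\Delta_{e'}$ that vanishes at zero. Apply symmetrization and contraction, and then separate the two endpoints of each pair. The expected uniform deviation for one matching is at most a constant times
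$$\mathbb E\Big[\sup_{\mathcal D(\delta)}|\langle\mathbf G\circ\mathbf T,\Delta\rangle|\ \Big|\ \mathbf T\Big].$$
Since $|\Delta_e|\le4a$, symmetrization and contraction also bound the second term of $V$ by the quantity in Lemma A.5. So $\mathbb EV(\delta)\lesssim n\delta\delta_n$. Apply Markov's inequality at $\delta=2^lx\delta_n$, sum over $l\ge0$, and use that $V$ is nondecreasing. ∎

### A.4 Proof of Theorem 5.2

Work on the event where (9) holds with a small $c_0$ and $N\asymp n$. The loss ignores constant shifts and $R_k(\mathbf X_\star)=0$. So every candidate satisfies
$$F(\mathbf X,h)-F(\mathbf X_\star,h_\star)=Q(\Delta)/N^2+R_k(\mathbf X)^2. \tag{10}$$
By Lemma A.6, this is $O(x^2\delta_n^2)$ for a candidate of size at most $x\delta_n$.

For $(\widehat{\mathbf X},\hat h)$, choose $c$ so that the error $\Delta$ sums to zero over $\Omega$. This $c$ lies in $[-2a,2a]$. Let $\hat\delta$ be the resulting size. If $\hat\delta\ge x\delta_n$, Lemma A.6 bounds (10) below by
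$$c_1\|\Delta\|^2+R_k(\widehat{\mathbf X})^2-Cc_0\hat\delta^2\gtrsim\hat\delta^2.$$
Comparing with the true pair gives $\hat\delta\lesssim x\delta_n$. Hence $\hat\delta=O_P(\delta_n)$.

Lemma A.4 now gives the three bounds on $\widehat{\mathbf X}$. For (b), note that $\delta_n^{2\omega}=(M/n)^{\omega/(2-\omega)}$ and that $\omega$ can be arbitrarily close to one. For (c), note that $\log(1/\delta_n)\asymp\log(n/M)$.

Finally, the fitted law of $Y_e$ is the tilt of $h_1$ by $A_{\star,e}+\Delta_e$. Its total variation distance from the true law is $O(\|h_1-h_\star\|_{\rm TV}+|\Delta_e|)$, which completes (a). ∎

The comparison used only one competitor of small size. The theorem therefore also holds for a minimizer of $F$ over any data-dependent list that contains a candidate of size $O_P(\delta_n)$.

## B Proof of Theorem 5.3

Take $x_0=1/2$ and all factors in the ball of radius $1/2$, so the entries lie in $[1/4,3/4]$.

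*(a)* Assume $M=m_1$. Let $h_\star$ be uniform, $s\equiv1$ and $t_e=p$. Place the columns and half of the rows on regular grids, so that (C2) holds. Give each remaining row the factor $(b_i\delta,0,\ldots,0)$ with $b_i\in\{0,1\}$.

The Varshamov–Gilbert bound gives $e^{cM}$ choices of $b$ at mutual Hamming distance at least $cM$. The first coordinates of the $v_j$ have empirical variance bounded below. So the corresponding matrices are at mutual distance $\gtrsim\delta$, even after any shift. Their Kullback–Leibler divergences are $O(n\delta^2)$. Fano's inequality [18, Theorem 2.5] gives the claim when $\delta^2$ is a small multiple of $M/n$.

*(b)* We use moment matching, in the spirit of [4]. Fix a matrix $\mathbf X$ as above. The first model has means $\mathbf X$, the uniform density $h$, $s\equiv1$ and $t_e=p$.

For $\beta=c/j^2$, define
$$h_1(y)=\sum_{l<j}a_lp_l(y),\qquad a_l=\int_\beta^{1+\beta}p_l(y)\,dy.$$
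We have $|p_l|\le\sqrt{2l+1}\,e^{2l\sqrt\beta}$ on $[0,1+\beta]$. Thus $a_0=1$ and $|a_l|\lesssim\beta\sqrt{2l+1}$ for $1\le l<j$. It follows that $|h_1-1|\le C\beta j^2\le1/4$ on $[0,1]$ when $c$ is small. So $h_1$ is a density in $\mathcal H_{\rm den}$.

By construction, $h_1$ has the same moments of order below $j$ as the uniform law on $[\beta,1+\beta]$. Hence $L_{h_1}-e^{\beta\theta}L_h$ and its derivative are at most $C^j/j!$ in absolute value on $[-a,a]$. Take $j$ to be a large multiple of $\log n/\log\log n$. Then $\mu_{h_1}=\mu_h+\beta+O(n^{-2})$ on $[-a,a]$, so entrywise
$$\eta_{h_1}(\mathbf X+\beta\mathbf J)=\eta_h(\mathbf X)+O(n^{-2}).$$

The second model has means $\mathbf X+\beta\mathbf J$, base density $h_1$, selection $s_1=3/(4h_1)\in[3/5,1]$ and $t_e=p/\mathbb Es_1(Y_e)\le1$. In both models each entry is observed with probability $p$. In both, the observed laws are tilts of the uniform density, and the tilts differ by $O(n^{-2})$. The divergence between the two data distributions is therefore $O(n^{-3})$. The mean matrices are at distance $\beta\asymp(\log\log n/\log n)^2$, and Le Cam's two-point bound finishes the proof. ∎

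## C Algorithm for ratings

The mean of an observed entry is $g_\star(X_{\star,e})$, where $g_\star=\mu_{\nu_\star}\circ\eta_{h_\star}$. For each trial link we use the convex calibrated loss, as in [7].

**Algorithm 1.**

1. Form $(m_1m_2)^{-1}$-nets of $\mathcal H_{\rm rat}$ and of the probability measures on $\mathcal Y$.
2. For each pair $(h,\nu)$ in these nets, put $g=\mu_\nu\circ\eta_h$. For each power of two $\lambda\in[1,4m_1m_2]$, compute
$$\mathbf X_{h,\nu,\lambda}\in\underset{\mathbf X\in\mathcal X}{\operatorname{argmin}}\ \sum_{e\in\Omega}\int_\gamma^{X_e}(g(x)-Y_e)\,dx+\lambda\|\mathbf X\|_*.$$
3. Return the pair $(\mathbf X_{h,\nu,\lambda},h)$ with the smallest value of $F$.

Each program is convex because $g$ is nondecreasing. For fixed $\mathcal Y$, their number is polynomial in $m_1m_2$.

**Proposition C.1.** *The output of Algorithm 1 satisfies Theorem 5.2(a).*

*Proof.* Take net points nearest to $(h_\star,\nu_\star)$. Then $g-g_\star$ and its derivative are $O((m_1m_2)^{-1})$. Bounded tilts change variances by bounded factors, so (C3) gives $g'\gtrsim1$ for large $n$.

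Let $\Xi=\mathbf T\circ(\mathbf Y-g(\mathbf X_\star))$. With $g_\star$ in place of $g$, its entries are independent and centered. Symmetrization, contraction and (8) give $\|\Xi\|_{\rm op}=O_P(\sqrt{pM})$. So the list contains a $\lambda\ge2\|\Xi\|_{\rm op}$ with $\lambda=O_P(\sqrt{pM})$.

For $\mathbf E=\mathbf X_{h,\nu,\lambda}-\mathbf X_\star$, optimality gives
$$c\sum_{e\in\Omega}E_e^2\le\frac\lambda2\|\mathbf E\|_*+\lambda\big(\|\mathbf X_\star\|_*-\|\mathbf X_\star+\mathbf E\|_*\big).$$
As in [15], write $\mathbf E=\mathbf E_1+\mathbf E_2$, where $\mathbf E_2$ is the projection of $\mathbf E$ off both singular spaces of $\mathbf X_\star$. Then $\operatorname{rank}(\mathbf E_1)\le2k$, and the right side is at most $\frac\lambda2(3\|\mathbf E_1\|_*-\|\mathbf E_2\|_*)$. Hence
$$\|\mathbf E\|_*\le4\sqrt{2k}\,\|\mathbf E\|_F,\qquad\sum_{e\in\Omega}E_e^2\le O_P(\sqrt{nM})\,\|\mathbf E\|.$$

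Consider all matrices with entries in $[-1,1]$ that satisfy the first inequality and $\|\mathbf E\|\le\delta$. Symmetrization, contraction and (8) bound the expected supremum of $|\sum_e(T_e-\mathbb ET_e)E_e^2|$ over them by $C\delta\sqrt{nM}$. The dyadic argument of Lemma A.6 then shows that, with probability at least $1-C/x$, we have $\sum_\Omega E_e^2\ge n\|\mathbf E\|^2/2$ whenever $\|\mathbf E\|\ge x\sqrt{M/n}$.

It follows that $\|\mathbf E\|=O_P(\sqrt{M/n})$. Also $R_k(\mathbf X_{h,\nu,\lambda})\le\|\mathbf E\|_*/\sqrt{m_1m_2}\lesssim\|\mathbf E\|$. Thus $(\mathbf X_{h,\nu,\lambda},h,0)$ is a candidate of size $O_P(\sqrt{M/n})$, and the remark at the end of Appendix A applies. ∎
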